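\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\head}[1]{\par\vspace{0.2cm}\textit{\textbf{#1}}}
\newcommand{\eop}{\hfill$\blacksquare$\par\vspace{0.1cm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Lip}{Lip}
\allowdisplaybreaks

\begin{document}

\title{Prescribed-Time Disturbance Estimates Can Diverge at Every Prescribed Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The prescribed-time observer of Abedou and Mameche recovers the state of a Lipschitz triangular system despite any bounded disturbance, and its extended version is meant to recover the disturbance too. This paper determines how far the second property holds. We construct one bounded measurable disturbance whose estimate has no limit, whatever the prescribed time $T$, the exponent $m>0$ and the Hurwitz gains. More generally, any estimator that depends continuously on the disturbance and follows Lipschitz disturbances with lag $o(T-t)$ fails at every $T$ for some bounded disturbance. For a gain parameter proportional to $1/q(T-t)$, with $q(\tau)/\tau$ nondecreasing and $q'(\tau)\to0$ as $\tau\to0$, we give an exact test. Every bounded disturbance with concave $L^1$ modulus of continuity $\omega$ is recovered at almost every $T$ if and only if $\int_0^1\omega'(q(\tau))\,d\tau<\infty$. A weighted test gives the largest Hausdorff dimension of the set of failing times. Finally, lowering one gain preserves the decay rate of the state error and recovers every bounded disturbance at almost every $T$.
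\end{abstract}

\section{Introduction}

Disturbance compensation and fault diagnosis require an estimate of the unknown input of a plant as well as of its state. A standard approach appends the disturbance to the state and applies a high-gain observer \cite{KP} to the enlarged system. The result is the extended state observer \cite{Han,GZ}.

\vspace{0.2cm}

Such designs differ in how they converge. Constant linear gains leave a residual error that shrinks as the gain grows \cite{GZ}. Sliding mode differentiators are exact after a finite time \cite{Levant}, which time-varying gains allow the user to assign \cite{Diff}. When used to reconstruct a disturbance, these methods rely on a bound on its derivative.

\vspace{0.2cm}

Prescribed-time designs instead let the gains tend to infinity at a chosen time $T$ \cite{Song,HK}. Their known limitations concern measurement noise \cite{Noise} and the size of the gains \cite{Budget}. Abedou and Mameche \cite{AM} show that an observer built on powers of $\mu^{1+m}$, where $\mu=T/(T-t)$ and $m>0$, recovers the state under a disturbance that is only assumed bounded. They also report exact estimation of the disturbance itself, and support this by simulating an extended observer on a sinusoid.

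\vspace{0.2cm}

We ask whether boundedness is enough for this second conclusion. For one fixed $T$ it is not, since the disturbance may oscillate near $T$. However, a bounded measurable signal is the limit of its own past averages at almost every instant. One therefore expects recovery for almost every choice of $T$. This expectation is false, and we find exactly when it becomes true.
\begin{itemize}
\item A single bounded disturbance, which vanishes outside a set of arbitrarily small measure, makes the disturbance estimate of \cite{AM} diverge for \emph{every} $T$ and every Hurwitz tuning with $m>0$. Each continuous estimator with lag $o(T-t)$, linear or not and of any order, fails in the same way for some disturbance (Corollary~1).
\item An integral test, involving the gain schedule and the $L^1$ modulus of continuity of the disturbance, decides the worst-case size of the set of failing times. The lower bound covers all continuous estimators of a given lag (Theorem~1), and the extended observer attains it (Theorem~2).
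\item Lowering the exponent of the last gain by $m$, with a Hurwitz choice of the other gains, removes the defect and keeps the decay rate of the state error (Theorem~3).
\end{itemize}
The state convergence asserted in \cite{AM} is not affected.

\vspace{0.2cm}

The closest earlier results belong to harmonic analysis. At distance $\tau$ from $T$, the observer averages the disturbance over a window of length about $\tau^{1+m}\ll\tau$. This resembles tangential approach to a boundary. There, Fatou's theorem \cite{Fatou} fails almost everywhere \cite{Littlewood}, and even everywhere \cite{LP,Aikawa}. Karagulyan and Safaryan \cite{KS1,KS2} extend this to general convolution kernels. Smoothness of the data restores tangential convergence \cite{NRS,Dorronsoro}, with bounds on the exceptional set; see \cite{BDM} for recent work. Our exponents for power laws are the analogues of the ones known for Poisson integrals, and we borrow from this literature the idea of superposing sparse trains of narrow pulses. Those results concern linear operators. Our lower bound uses neither linearity nor a kernel, and our test covers every concave modulus, including the critical cases. We know of no earlier result of this kind for observers.

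\vspace{0.2cm}

Section~II, \textbf{Preliminaries and Problem Formulation}, defines the disturbance classes and the estimators. Section~III, \textbf{Limits of Prescribed-Time Disturbance Estimation}, states and proves the results. Section~IV, \textbf{Examples}, evaluates the test for the tuning of \cite{AM} and for two other schedules.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

\noindent Throughout, $\tau=T-t$. The norm of $L^1(\R)$ is $\|\cdot\|_1$, and $\HH^\beta$ is the Hausdorff measure of dimension $\beta\in(0,1]$. We write $\Lip(g)$ and $\Lip_t(g)$ for the Lipschitz constants of $g$ on $\R$ and on $(-\infty,t]$. Let $\D$ be the set of measurable functions $d:\R\to[-1,1]$, and put
\[
\bar d_h(T)=\frac1h\int_{T-h}^{T}d(s)\,ds,\qquad d^-(T)=\lim_{h\downarrow0}\bar d_h(T)
\]
when the limit exists. By Lebesgue's theorem, $d^-(T)=d(T)$ for almost every $T$.

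\head{Definition 1:} A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Its right derivative is $\omega'$. The class $\D_\omega$ consists of the $d\in\D$ for which there is $M$ with
\[
\|d(\cdot+h)-d\|_1\le M\omega(h),\qquad 0<h\le1 .
\]

\noindent These classes allow jumps. For instance, $\omega(h)=h$ corresponds to bounded variation.

\head{Definition 2:} A \emph{scale} is a continuous function $q:(0,\infty)\to(0,\infty)$ such that $q(\tau)/\tau$ is nondecreasing and tends to $0$ as $\tau\to0$. It is \emph{smooth} if it is $C^1$ and $q'(\tau)\to0$ as $\tau\to0$.

\vspace{0.2cm}

\noindent A scale is an increasing bijection. We denote its inverse by $p$, with $p(0)=0$. Note that $q(\lambda\tau)\le\lambda q(\tau)$ for $0<\lambda\le1$, and that $p(h)/h\to\infty$ as $h\to0$. Our test is the integral
\begin{equation}
I_\beta(\omega,q)=\int_0^1\tau^{\beta-1}\,\omega'(q(\tau))\,d\tau .
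\label{eq:test}
\end{equation}

\head{Lemma 1:} For every modulus there are numbers $1\ge h_1\ge h_2\ge\dots\ge0$ such that
\begin{equation}
\omega(h)-h\le\sum_i\min(h,h_i)\le\omega(h),\qquad 0<h\le1 .
\label{eq:widths}
\end{equation}
In particular $\sum_i h_i<\infty$. For every scale, $I_\beta(\omega,q)$ is finite if and only if $\sum_ip(h_i)^\beta$ is finite.

\head{Proof:} Let $h_i=\sup\{r\in(0,1]:\omega'(r)\ge i\}$, with $\sup\emptyset=0$, and let $N(r)=\#\{i:h_i>r\}$. Then $N(r)=\lfloor\omega'(r)\rfloor$ for all but countably many $r\in(0,1)$. The claims follow from
\begin{align*}
\sum_i\min(h,h_i)&=\int_0^hN(r)\,dr,\\
\sum_ip(h_i)^\beta&=\beta\int_0^{p(1)}\tau^{\beta-1}N(q(\tau))\,d\tau .
\end{align*}
\eop

\head{Lemma 2} (known results):
\begin{enumerate}
\item[(a)] \emph{Maximal inequality} \cite[Ch.~2]{Mattila}. For $R\in L^1(\R)$ let $\mathcal MR(T)=\sup_{h>0}h^{-1}\int_{T-h}^T|R|$. The set $\{\mathcal MR>\lambda\}$ has measure at most $C\|R\|_1/\lambda$, with $C$ absolute.
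\item[(b)] \emph{Frostman's lemma} \cite[Thm.~8.8]{Mattila}. A Borel set $Z\subset\R$ with $\HH^\beta(Z)>0$ carries a nonzero finite measure $\nu$ with $\nu(J)\le|J|^\beta$ for all intervals $J$.
\item[(c)] \emph{Mass transference} \cite[Thm.~2]{BV}. Let $\beta<1$ and $0<r_i\to0$. Suppose that every real number lies in infinitely many of the intervals $[T_i-r_i^\beta,T_i+r_i^\beta]$. Then the set of points lying in infinitely many $[T_i-r_i,T_i+r_i]$ has infinite $\HH^\beta$ measure in every open interval.
\end{enumerate}

\subsection{Problem Formulation}

\noindent The plant is that of \cite{AM}:
\begin{equation}
\left\{
\begin{aligned}
\dot x_i&=x_{i+1}+f_i(x_1,\dots,x_i,u),\quad i<n,\\
\dot x_n&=f_n(x_1,\dots,x_n,u)+d(t),\\
y&=x_1 .
\end{aligned}
\right.
\label{eq:plant}
\end{equation}

\head{Assumption 1:} The disturbance belongs to $\D$. The known input $u$ is measurable and locally bounded.

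\head{Assumption 2:} The $f_i$ are continuous, and for some $\gamma$ and all arguments,
\[
|f_i(x,u)-f_i(\hat x,u)|\le\gamma\sum_{k\le i}|x_k-\hat x_k| .
\]

\noindent Let $q$ be a smooth scale and $\theta(t)=q(T)/q(T-t)\ge1$. With $\hat x_{n+1}=\hat d$, the extended prescribed-time observer is
\begin{equation}
\left\{
\begin{aligned}
\dot{\hat x}_i&=\hat x_{i+1}+f_i(\hat x,u)+L_i\theta^i(y-\hat x_1),\quad i\le n,\\
\dot{\hat d}&=L_{n+1}\theta^{n+1}(y-\hat x_1),
\end{aligned}
\right.
\label{eq:obs}
\end{equation}
where $s^{n+1}+L_1s^n+\dots+L_{n+1}$ is Hurwitz. The choice $q(\tau)=\tau^{1+m}$ gives $\theta=\mu^{1+m}$, as in \cite[Example~2]{AM}.

\head{Remark 1:} The bound $|d|\le1$ is a normalization, and the observer does not use it. In \cite{AM} the $f_i$ are locally Lipschitz, and $x,\hat x$ are assumed to remain in a compact set. Corollary~1(b), Theorem~2 and Theorem~3(a)--(c) also hold in that setting, because their proofs use Assumption~2 only along the trajectory considered.

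\vspace{0.2cm}

\noindent The lower bound applies to a wider class than \eqref{eq:obs}.

\head{Definition 3:} An \emph{estimator} is any family of real numbers $\hat d_T(t;d)$, indexed by $0\le t<T$ and $d\in\D$.
\begin{itemize}
\item It is \emph{continuous} if, for each Lipschitz $g\in\D$, we have $\hat d_T(t;d)\to\hat d_T(t;g)$ as $\|d-g\|_1\to0$, uniformly on compact subsets of $\{(T,t):0\le t<T\}$.
\item It has \emph{lag} $\ell(\tau)$ if, for each $T$, there are $C_T,\tau_T>0$ and a function $\eta_T$ tending to $0$ at $0$ such that
\begin{equation}
|\hat d_T(t;g)-g(t)|\le C_T\,\ell(\tau)\Lip_t(g)+\eta_T(\tau)
\label{eq:lag}
\end{equation}
for all Lipschitz $g\in\D$ and all $\tau\le\tau_T$.
\item It \emph{recovers} $d$ at $T$ if $d^-(T)$ exists and $\hat d_T(t;d)\to d^-(T)$ as $t\to T$.
\end{itemize}

\noindent An observer of any order defines an estimator once the plant, the input and the initial states are fixed. Its dependence on $T$ is otherwise free. Condition \eqref{eq:lag} concerns Lipschitz disturbances only, but it must hold for all slopes. For a causal estimator that is linear in $d$, it follows by scaling from an error bound $O(\ell(\tau))$ over $|g|\le1$, $\Lip(g)\le1$, whenever $\ell(\tau)\to0$.

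\vspace{0.2cm}

\noindent Our aim is to find how large the set of times $T$ at which recovery fails can be.

\section{Limits of Prescribed-Time Disturbance Estimation}

\subsection{Estimation Error Dynamics}

\noindent Let $e=x-\hat x$ and $\Delta_i=f_i(x,u)-f_i(\hat x,u)$. In the error estimates, constants may depend on $T$, $q$, $\gamma$, the gains and the initial states, but not on $d$, $g$ or $t$.

\head{Lemma 3:} For the observer \eqref{eq:obs} there are $C,\tau_*>0$ such that, for all $d\in\D$, all Lipschitz $g\in\D$ and all $\tau\le\tau_*$,
\begin{equation}
\|e(t)\|\le Cq(\tau),\qquad|\hat d(t)|\le C,
\label{eq:state}
\end{equation}
and, with $R=|d-g|/q(\tau)+|\dot g|$,
\begin{equation}
|\hat d(t)-g(t)|\le C\int_0^\tau\frac{R(t-r)\,dr}{(1+r/q(\tau))^2}+C\frac{q(\tau)^2}{\tau^2}.
\label{eq:key}
\end{equation}

\head{Proof:} We use the usual high-gain scaling, but compare $\hat d$ with $g$, since $d$ may have no derivative. Put $z_i=\theta^{n+1-i}e_i$ for $i\le n$ and $z_{n+1}=g-\hat d$. Then
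\begin{equation}
\dot z=\theta Fz+\Xi+\theta(d-g)\mathbf b_n+\dot g\,\mathbf b_{n+1}.
\label{eq:z}
\end{equation}
Here the $\mathbf b_i$ are the coordinate vectors, and $F$ is the Hurwitz matrix with first column $-(L_1,\dots,L_{n+1})^\top$, ones on the superdiagonal and zeros elsewhere. Also $\Xi_{n+1}=0$ and
\[
\Xi_i=\theta^{n+1-i}\Delta_i+(n+1-i)(\dot\theta/\theta)z_i,\qquad i\le n .
\]
Since $\theta\ge1$, Assumption~2 gives $\|\Xi\|\le n(\gamma+\dot\theta/\theta)\|z\|$. This is $o(\theta)\|z\|$, because $\theta\to\infty$ and $\dot\theta/\theta^2=q'(\tau)/q(T)\to0$.

Let $F^\top P+PF=-I$ and $V=(z^\top Pz)^{1/2}$. There are $a\in(0,2]$ and $t_0\in[0,T)$ such that, almost everywhere on $[t_0,T)$,
\begin{equation}
\dot V\le-\frac{aV}{q(T-t)}+C\Big(\frac{|d-g|}{q(T-t)}+|\dot g|\Big).
\label{eq:V}
\end{equation}
First take $g=0$. Gronwall's inequality bounds $V(t_0)$ uniformly in $d$, and \eqref{eq:V} gives $V\le\max\{V(t_0),C/a\}$ afterwards. This proves \eqref{eq:state}. Another choice of $g$ changes $z$ by at most $1$, so $V$ is bounded uniformly in $g$ as well.

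Choose $\tau_*$ so that $T-2\tau_*\ge t_0$ and $q'\le a/2$ on $(0,2\tau_*]$. For $0\le r\le\tau\le\tau_*$ we have $q(\tau)\le q(\tau+r)\le q(\tau)+ar/2$. Therefore
\[
\exp\Big(-\int_0^r\frac{a\,ds}{q(\tau+s)}\Big)\le\Big(1+\frac{ar}{2q(\tau)}\Big)^{-2},
\]
which is at most $(2/a)^2(1+r/q(\tau))^{-2}$. Integrating \eqref{eq:V} over $[t-\tau,t]$ gives \eqref{eq:key}.\eop

\noindent In particular,
\begin{multline}
|\hat d(t)-g(t)|\le Cq(\tau)\Lip_t(g)\\
+C\frac{\|d-g\|_1}{q(\tau)}+C\frac{q(\tau)^2}{\tau^2}.
\label{eq:pert}
\end{multline}
Taking $d=g$ shows that \eqref{eq:obs} has lag $q$. It is also continuous, by Gronwall's inequality: when $(T,t)$ ranges over a compact set, \eqref{eq:plant}--\eqref{eq:obs} is a uniformly Lipschitz system on $[0,t]$ with additive input $d$.

\subsection{Lower Bound}

\noindent Call $E\subset(0,\infty)$ \emph{$1$-full} if $E=(0,\infty)$. For $\beta<1$, call it \emph{$\beta$-full} if it has infinite $\HH^\beta$ measure in every open subinterval of $(0,\infty)$.

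\head{Theorem 1:} Let $q$ be a scale and $\omega$ a modulus with $I_\beta(\omega,q)=\infty$. For every continuous estimator with lag $q$ and every $\delta>0$, there is $d\in\D_\omega$, vanishing outside a set of measure at most $\delta$, such that
\begin{equation}
\limsup_{t\to T}\hat d_T(t;d)\ge1,\qquad\liminf_{t\to T}\hat d_T(t;d)\le-1
\label{eq:div}
\end{equation}
for all $T$ in a $\beta$-full set.

\vspace{0.2cm}

\noindent We first build the disturbance. Its pulses are wide enough that the estimator must follow them, and so narrow that their total length is small.

\head{Lemma 4:} Let $I_\beta(\omega,q)=\infty$ and $\delta>0$. Let $\varepsilon(j,g,\rho)>0$ be any function of an integer $j\ge1$, a Lipschitz $g\in\D$ and a number $\rho>0$. There exist $d\in\D_\omega$ vanishing outside a set of measure at most $\delta$, Lipschitz $g_j\in\D$, numbers $\rho_j>0$ and a $\beta$-full set $E$ with the following properties.
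\begin{enumerate}
\item[(a)] $\|d-g_j\|_1\le\varepsilon(j,g_j,\rho_j)$ for every $j\ge1$.
\item[(b)] For each $T\in E$ and infinitely many $j$, there are instants $t_j^\pm$ with $\rho_j\le T-t_j^\pm\le1/j$ and
\[
g_j(t_j^\pm)=\pm1,\qquad q(T-t_j^\pm)\Lip_{t_j^\pm}(g_j)\le3/j .
\]
\end{enumerate}

\head{Proof:} Take the $h_i$ of Lemma~1. They are summable, and $\sum_ip(h_i)^\beta=\infty$, so all are positive. Put $g_0=0$ and $\varepsilon_0=\delta$.

\head{1. Stage $j\ge1$.} This stage uses a finite block of consecutive indices starting at some $i_j$. For them, let $r_i=p(h_i)/(4j)$. Since $p(h)\to0$ and $p(h)/h\to\infty$ as $h\to0$, we can choose $i_j$ beyond all earlier blocks so that, for $i\ge i_j$,
\begin{gather}
4h_i\le\frac{p(h_i)}{4j}\le\frac1{4j},\qquad h_i\Lip(g_{j-1})\le1,\label{eq:choice}\\
4\sum_{k\ge i_j}h_k\le\varepsilon_{j-1}.\label{eq:tail}
\end{gather}
Set $T_{i_j}=-j$ and $T_{i+1}=T_i+r_i^\beta$. End the block at the first $i$ with $T_i\ge j$, which exists because $\sum_ip(h_i)^\beta=\infty$. For $i$ in the block define
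\begin{align*}
J_i&=[T_i-r_i,\,T_i+r_i],\\
S_i&=[T_i-3r_i,\,T_i-3r_i+4h_i].
\end{align*}
The left endpoints of $S_i$ and $S_{i+1}$ differ by
\[
r_i^\beta+3(r_i-r_{i+1})\ge r_i\ge4h_i .
\]
Hence the $S_i$ of one block have disjoint interiors, and their lengths do not increase from left to right.

Let $\chi_i^+$ and $\chi_i^-$ be the symmetric triangular pulses of height $1$ supported on the first and second halves of $S_i$. Summing over the block, put
\[
g_j=g_{j-1}+\sum_i\big[\chi_i^+(1-g_{j-1})+\chi_i^-(-1-g_{j-1})\big].
\]
At each instant $g_j$ is a convex combination of $g_{j-1}$ and $\pm1$. Thus $g_j\in\D$, and $g_j$ is Lipschitz. Let $\rho_j$ be the smallest $r_i$ in the block, and let $\varepsilon_j=\varepsilon(j,g_j,\rho_j)$.

\head{2. The limit.} Each index changes the function by at most $4h_i$ in $L^1$, on a set of length $4h_i$. By \eqref{eq:tail}, $g_j$ converges in $L^1$ to some $d\in\D$ that satisfies (a) and vanishes outside a set of measure at most $\delta$.

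Write $\nabla_hg=g(\cdot+h)-g$. Inserting one pulse $\chi$ replaces $g$ by $\tilde g=(1-\chi)g\pm\chi$, and
\[
\nabla_h\tilde g=(1-\chi(\cdot+h))\nabla_hg+(\pm1-g)\nabla_h\chi .
\]
The pulse has variation $2$ and integral $h_i$, so $\|\nabla_h\chi\|_1\le2\min(h,h_i)$. Adding over all pulses and using \eqref{eq:widths},
\[
\|\nabla_hd\|_1\le8\sum_i\min(h,h_i)\le8\omega(h),\qquad 0<h\le1 .
\]
Therefore $d\in\D_\omega$.

\head{3. The failing times.} Let $E$ be the set of $T>0$ that lie in infinitely many $J_i$. The intervals $[T_i-r_i^\beta,T_i+r_i^\beta]$ of block $j$ cover $[-j,j]$. So $E$ is $\beta$-full, directly if $\beta=1$ and by Lemma~2(c) if $\beta<1$.

Each $T\in E$ lies in intervals from infinitely many blocks. Suppose $T\in J_i$ with $i$ in block $j$, and let $t=t_j^\pm$ be the apex of $\chi_i^\pm$. Then $g_j(t)=\pm1$. By \eqref{eq:choice},
\[
\rho_j\le r_i\le T-t\le4r_i=p(h_i)/j\le1/j ,
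\]
and hence $q(T-t)\le h_i/j$. All pulses of block $j$ that begin before $t$ have slope at most $1/h_i$. Consequently
\[
\Lip_t(g_j)\le\Lip(g_{j-1})+2/h_i\le3/h_i ,
\]
which proves (b).\eop

\head{Proof of Theorem 1:} By continuity, choose $\varepsilon(j,g,\rho)$ so that $\|d-g\|_1\le\varepsilon(j,g,\rho)$ implies
\[
|\hat d_T(t;d)-\hat d_T(t;g)|\le1/j
\]
whenever $T\le j$ and $0\le t\le T-\rho$. Apply Lemma~4 and fix $T\in E$. For the large $j$ supplied by (b), inequality \eqref{eq:lag} applied to $g_j$ gives
\[
|\hat d_T(t_j^\pm;d)\mp1|\le\frac{1+3C_T}{j}+\eta_T(T-t_j^\pm).
\]
The right side tends to $0$ and $t_j^\pm\to T$. This proves \eqref{eq:div}.\eop

\head{Corollary 1:}
\begin{enumerate}
\item[(a)] For every continuous estimator with lag $\ell(\tau)=o(\tau)$, some $d\in\D$ satisfies \eqref{eq:div} for every $T>0$.
\item[(b)] For every $\delta>0$ there is one $d\in\D$, vanishing outside a set of measure at most $\delta$, with the following property. The observer \eqref{eq:obs} with $\theta=\mu^{1+m}$ satisfies \eqref{eq:div} for every $T>0$, every $m>0$, every plant \eqref{eq:plant} obeying Assumptions~1--2, all Hurwitz gains and all initial states.
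\end{enumerate}

\head{Proof:} Every scale admits a modulus with $I_1=\infty$. Indeed, choose $v_k>0$ with $2^kv_k\le p(v_k)\le1$ and let
\[
\omega(h)=\sum_{k\ge1}2^{-k}\min(h/v_k,1).
\]
Then $I_1(\omega,q)\ge\sum_k2^{-k}p(v_k)/v_k=\infty$.

For (a), let $\psi(\tau)=\min\{1,\sup_{0<r\le\tau}\ell(r)/r\}$. The function $q(\tau)=\tau^2+\int_\tau^{2\tau}\psi$ is a scale and dominates $\ell$ near $0$. Theorem~1 applies.

For (b), apply Lemma~4 with $\beta=1$, the scale $q_0(\tau)=\tau/\log(3+1/\tau)$, a modulus with $I_1(\omega,q_0)=\infty$, and $\varepsilon(j,g,\rho)=\exp(-1/\rho)$. The resulting $d$ depends on no plant or observer. Now use \eqref{eq:pert} with $q(\tau)=\tau^{1+m}$, $g=g_j$ and $t=t_j^\pm$. Since $q\le q_0$ near $0$ and $\rho_j\le\tau$, its right side is eventually at most
\[
3C/j+C\tau^{-1-m}\exp(-1/\tau)+C\tau^{2m}.
\]
This tends to $0$, because $\tau\le1/j$.\eop

\subsection{Matching Upper Bound}

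\head{Theorem 2:} Let $q$ be a smooth scale, $\omega$ a modulus with $I_\beta(\omega,q)<\infty$, and $d\in\D_\omega$. Under Assumptions~1--2, the observer \eqref{eq:obs} recovers $d$ at every $T>0$ outside a set of $\HH^\beta$ measure zero.

\head{Proof:} Define
\[
\kappa(T,\tau)=\inf_g\int_{T-2\tau}^T\Big(\frac{|d-g|}{q(\tau)}+|\dot g|\Big)\,ds ,
\]
where $g$ ranges over the Lipschitz members of $\D$. Let $\tau$ be so small that $q(\tau)\le\tau$. For $\tau\le h\le2\tau$, the integral above bounds $|\bar d_h(T)-g(T-\tau)|$. Together with \eqref{eq:key}, this gives, for small $\tau$,
\begin{align}
|\bar d_h(T)-\bar d_\tau(T)|&\le2\kappa(T,\tau),\qquad\tau\le h\le2\tau,\label{eq:means}\\
|\hat d(t)-\bar d_\tau(T)|&\le C\kappa(T,\tau)+Cq(\tau)^2/\tau^2.\label{eq:kappa}
\end{align}
We bound $\kappa$ by taking for $g$ a moving average $\bar d_h$. Put $R_h=|d-\bar d_h|/h+|\bar d_h'|$. Since $d\in\D_\omega$,
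\begin{equation}
\|R_h\|_1\le2M\omega(h)/h,\qquad0<h\le1 .
\label{eq:Rh}
\end{equation}

The function $\phi(\tau)=\tau^\beta/q(\tau)$ is continuous, nonincreasing, and tends to infinity at $0$. Consider a sequence with $q(\tau_0)\le1$ and, for some $\lambda>1$,
\[
\tau_{k+1}\le\tau_k/2,\qquad\phi(\tau_{k+1})\ge\lambda\phi(\tau_k).
\]
Write $q_k=q(\tau_k)$ and $\phi_k=\phi(\tau_k)$. We claim that
\begin{equation}
\sum_k\phi_k\,\omega(q_k)<\infty .
\label{eq:sum}
\end{equation}
For $h>0$, comparison with geometric series gives
\begin{align*}
\sum_k\phi_k\min(q_k,h)&=\sum_{\tau_k\le p(h)}\tau_k^\beta+h\sum_{\tau_k>p(h)}\phi_k\\
&\le Cp(h)^\beta+Ch\,\phi(p(h))=2Cp(h)^\beta .
\end{align*}
By \eqref{eq:widths}, the sum in \eqref{eq:sum} is thus at most $\sum_k\tau_k^\beta+2C\sum_ip(h_i)^\beta$. This is finite by Lemma~1. We now treat two cases.

\head{1. The case $\beta<1$.} Take $\tau_k=2^{-k}\tau_0$. Since $q_{k+1}\le q_k/2$, we may take $\lambda=2^{1-\beta}$. Let
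\[
K_k(T)=\int_{T-4\tau_k}^TR_{q_k}(s)\,ds .
\]
Then $\kappa(T,\tau)\le K_k(T)$ for $\tau_k\le\tau\le2\tau_k$. The set $Z=\{T:\sum_kK_k(T)=\infty\}$ is Borel. If $\HH^\beta(Z)>0$, take $\nu$ from Lemma~2(b). Fubini's theorem and \eqref{eq:Rh} give
\[
\int K_k\,d\nu\le(4\tau_k)^\beta\|R_{q_k}\|_1\le8M\phi_k\,\omega(q_k).
\]
By \eqref{eq:sum}, $\sum_kK_k$ is finite $\nu$-almost everywhere, a contradiction. So $\HH^\beta(Z)=0$. For $T\notin Z$, \eqref{eq:means} shows that $d^-(T)$ exists, and \eqref{eq:kappa} shows that $\hat d(t)\to d^-(T)$.

\head{2. The case $\beta=1$.} Now $\phi$ may grow very slowly, so we use a discretization of the kind introduced by Oskolkov \cite{Oskolkov}. Let $\tau_{k+1}$ be the largest $\tau\le\tau_k/2$ with $\phi(\tau)\ge2\phi_k$. Then $\tau_{k+1}=\tau_k/2$ or $\phi_{k+1}=2\phi_k$. Put $l=k+1$ in the first case and $l=k$ otherwise. In both cases, every $\tau\in[\tau_{k+1},\tau_k]$ satisfies
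\[
\tau\le2\tau_l,\qquad\tau/q(\tau)\le2\tau_l/q_l .
\]
For these $\tau$, the choice $g=\bar d_{q_l}$ yields
\[
\kappa(T,\tau)\le\frac{2\tau_l}{\tau}\int_{T-2\tau}^TR_{q_l}\,ds\le4\tau_l\,\mathcal MR_{q_l}(T).
\]
By Lemma~2(a) and \eqref{eq:Rh}, the last quantity exceeds $\epsilon$ on a set of measure at most $CM\phi_l\,\omega(q_l)/\epsilon$. Each $l$ arises from at most two values of $k$, so these measures are summable by \eqref{eq:sum}. The Borel--Cantelli lemma, applied with $\epsilon=1,1/2,1/3,\dots$, shows that $\kappa(T,\tau)\to0$ for almost every $T$. Lebesgue's theorem and \eqref{eq:kappa} complete the proof.\eop

\noindent The observer \eqref{eq:obs} is continuous and has lag $q$. Theorems~1 and~2 therefore show that finiteness of \eqref{eq:test} is necessary and sufficient for it to recover every member of $\D_\omega$ at $\HH^\beta$-almost every $T$. When it lacks this property, so does every continuous estimator with the same lag.

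\head{Corollary 2:} Consider \eqref{eq:obs} with $\theta=\mu^{1+m}$, and let $\omega(h)=h^s$ with $0<s<1$. If $s\le m/(1+m)$, some $d\in\D_\omega$ is recovered at no $T>0$. If $s>m/(1+m)$, the set of failing times of any $d\in\D_\omega$ has Hausdorff dimension at most $(1+m)(1-s)<1$, and this value is attained.

\head{Proof:} The integrand in \eqref{eq:test} is $s\,\tau^{\beta-1-(1+m)(1-s)}$. It is integrable exactly when $\beta>(1+m)(1-s)$.\eop

\subsection{An Observer for All Bounded Disturbances}

\noindent Corollary~1 restricts the speed of the disturbance estimate. We now show that the state estimate can remain fast. Keep the first $n$ equations of \eqref{eq:obs}, with $s^n+L_1s^{n-1}+\dots+L_n$ Hurwitz, and replace the last one by
\begin{equation}
\dot{\hat d}=\frac{c}{T-t}\,L_n\theta^n(y-\hat x_1),\qquad c>1 .
\label{eq:new}
\end{equation}
For $\theta=\mu^{1+m}$, the exponent of the last gain drops from $(n+1)(1+m)$ to $n(1+m)+1$.

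\head{Theorem 3:} Let $q$ be a smooth scale. Under Assumptions~1--2, the modified observer has the following properties for every $T>0$ and every $d\in\D$.
\begin{enumerate}
\item[(a)] $\|e(t)\|=O(q(\tau))$.
\item[(b)] $\hat d(t)$ converges if and only if $d^-(T)$ exists, and its limit is then $d^-(T)$. Hence $\hat d(t)\to d(T)$ for almost every $T$.
\item[(c)] Whenever the disturbance estimate of \eqref{eq:obs} converges, the modified estimate converges to the same value.
\item[(d)] The estimator is continuous and satisfies \eqref{eq:lag} with $\ell(\tau)=\tau$ and $C_T=1/(c-1)$.
\end{enumerate}

\noindent By (b) and (d), the hypothesis $\ell(\tau)=o(\tau)$ in Corollary~1(a) cannot be relaxed to any fixed multiple of $\tau$, however small.

\head{Proof:} Define $z_1,\dots,z_n$ as in Lemma~3, and define $V$ from the corresponding Hurwitz matrix of order $n$. As in reduced-order observer design, we eliminate the injection term by setting $w=\hat d+ce_n/\tau$. From
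\begin{equation}
\dot e_n=d-\hat d+\Delta_n-L_n\theta^ne_1
\label{eq:en}
\end{equation}
and \eqref{eq:new} we obtain
\begin{equation}
\dot w=\frac c\tau(d-w+\xi),\qquad\xi=\Delta_n+\frac{(c+1)e_n}{\tau}.
\label{eq:w}
\end{equation}
Since $\|e\|\le\|z\|/\theta$ and $\tau\le T$,
\begin{equation}
|\xi|+|w-\hat d|\le C\,\frac{q(\tau)}{\tau}\,V .
\label{eq:xi}
\end{equation}
The equation for $z$ is \eqref{eq:z} in dimension $n$, with forcing term $\theta(d-\hat d)\mathbf b_n$. Using \eqref{eq:xi} and $q(\tau)/\tau\to0$, we find $a,C_1>0$ such that, near $T$,
\[
\dot V\le\frac{a}{q(\tau)}\big(-V+C_1(1+|w|)\big).
\]
Choose $t_0$ so close to $T$ that this inequality and $|\xi|\le V/(2C_1)$ both hold on $[t_0,T)$. Let $V^*$ and $w^*$ be the maxima of $V$ and $|w|$ on $[t_0,t]$. Then
\begin{align*}
V^*&\le V(t_0)+C_1(1+w^*),\\
w^*&\le|w(t_0)|+1+V^*/(2C_1).
\end{align*}
So $V$ and $w$ are bounded, uniformly in $d$. This proves (a).

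By \eqref{eq:xi}, $\xi$ and $w-\hat d$ tend to $0$ uniformly in $d$. Solving \eqref{eq:w} with the integrating factor $\tau^{-c}$ therefore gives $\hat d(t)=A(\tau)+o(1)$, uniformly in $d$, where
\[
A(\tau)=c\,\tau^c\int_\tau^\infty d(T-r)\,r^{-c-1}\,dr .
\]
Part (b) is now a classical equivalence of weighted means, which we verify. Integration by parts gives
\[
A(\tau)=-c\,\bar d_\tau(T)+c(c+1)\int_1^\infty\bar d_{\lambda\tau}(T)\,\lambda^{-c-1}\,d\lambda .
\]
If $d^-(T)$ exists, dominated convergence yields $A(\tau)\to d^-(T)$. Conversely, integrating $\tau A'(\tau)=c\,(A(\tau)-d(T-\tau))$ over $(0,h)$ gives
\[
c\,\bar d_h(T)=\frac{c+1}{h}\int_0^hA(\tau)\,d\tau-A(h).
\]
So $\bar d_h(T)$ converges whenever $A$ does. This proves (b).

For (c), consider the original observer \eqref{eq:obs}. There \eqref{eq:en} reads
\[
d-\hat d=\dot e_n-\Delta_n+\frac{L_n}{L_{n+1}}\,\frac{\dot{\hat d}}{\theta}.
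\]
Integrate over $[t,T)$, treating the last term by parts. By \eqref{eq:state} and the monotonicity of $1/\theta$, the result is $O(q(\tau))=o(\tau)$. Hence, if the estimate of \eqref{eq:obs} has a limit, $d^-(T)$ exists and equals it. Now apply (b).

Finally, continuity follows from Gronwall's inequality as before. If $d=g$ is Lipschitz, then
\begin{align*}
|A(\tau)-g(t)|&\le c\,\tau\Lip_t(g)\int_1^\infty(\lambda-1)\lambda^{-c-1}\,d\lambda\\
&=\frac{\tau\Lip_t(g)}{c-1},
\end{align*}
which proves (d).\eop

\section{Examples}

\noindent The examples are evaluated analytically, since the results concern limits that a simulation with saturated gains does not reach.

\subsection{Example 1}

\noindent The extended observer simulated in \cite{AM} has $n=2$, $m=0.1$ and gains
\[
6\mu^{1.1},\qquad11\mu^{2.2},\qquad6\mu^{3.3}.
\]
Apply it to any second-order plant obeying Assumptions~1--2. By \eqref{eq:pert} it recovers Lipschitz disturbances at every $T$, in agreement with the sinusoidal experiment of \cite{AM}.

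For $\omega(h)=h^s$, the threshold of Corollary~2 is $s=1/11$. At or below it, recovery can fail at every $T$. For $s=1/2$, the failing times can have dimension $0.55$ and no more. The test also resolves the threshold itself. If $\omega(h)=h^{1/11}\log^{-b}(1/h)$ near $0$, then $\omega'(q(\tau))$ is of order $\tau^{-1}\log^{-b}(1/\tau)$. Recovery at almost every $T$ thus holds for the whole class exactly when $b>1$.

The polynomial $s^2+6s+11$ is Hurwitz. By Theorem~3 with $c=2$, the gains
\[
6\mu^{1.1},\qquad11\mu^{2.2},\qquad(22/T)\,\mu^{3.2}
\]
keep the state error $O(\mu^{-1.1})$ and recover every bounded disturbance at almost every $T$.

\subsection{Example 2}

\noindent Let $\alpha,b>0$, and specify the moduli near $0$ only. First take a schedule that is barely faster than $\mu$:
\[
q(\tau)=\frac{\tau}{\log^\alpha(3+1/\tau)},\qquad\omega(h)=\log^{-b}(1/h).
\]
Then $\omega'(q(\tau))$ is of order $\tau^{-1}\log^{\alpha-b-1}(1/\tau)$. If $b>\alpha$, every member of $\D_\omega$ is recovered at almost every $T$. If $b\le\alpha$, some member is recovered at no $T$.

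Next take an exponential schedule and a class close to bounded variation:
\[
q(\tau)=\tau\exp(-1/\tau),\qquad\omega(h)=h\log^b(1/h).
\]
Now $\omega'(q(\tau))$ is of order $\tau^{-b}$. The largest dimension of the failing set is $\min(1,b)$, and failure at every $T$ is possible exactly when $b\ge1$.

\section{Conclusion}

Boundedness of the disturbance suffices for the extended prescribed-time observer to recover the state, but not for it to recover the disturbance. For any continuous estimator, a lag of order $o(T-t)$ forces divergence at every prescribed time for some bounded disturbance. For smooth scales and concave $L^1$ moduli, the integral \eqref{eq:test} gives the exact regularity that prevents this and the worst-case dimension of the failing times. A lag proportional to $T-t$ is compatible with recovery of every bounded disturbance at almost every $T$, and it can be obtained without slowing the state estimate. All these results assume noise-free measurements.

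\end{document}
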